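# Polynomial-Degree Sum-of-Squares Lower Bounds for Fourier-Type Attacks with Unbounded Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reconstruction attack recovers a private database from noisy answers to subset-sum queries. Dwork and Yekhanin gave an attack with $n$ explicit queries whose analysis reduces to Parseval's identity, a sum-of-squares proof of degree two. That attack needs every answer to be accurate. A set of $O(n)$ random queries also tolerates a constant fraction of arbitrary answers, but no explicit set is known to do so at the same noise level.

We show that for Fourier-type queries this robustness has no low-degree proof. Take any $n\le m\le n^{1+c}$ queries that, after centering, have pairwise inner products at most $n^{1-\gamma}$ in absolute value and form a matrix of squared norm at most $n^{1+c}$. Here $0<\gamma\le 1/3$ and $c=\gamma/3000$. If an $n^{-c}$ fraction of the answers may be discarded, the mean-square inequality behind reconstruction has no sum-of-squares proof of degree $n^c$, even after it is weakened by a polynomial factor. The same degree bound holds for certifying that an incoherent subspace of proportional dimension is well spread, and that an incoherent tight frame of constant redundancy at least two is a restricted isometry.

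These bounds follow from a general theorem. Let $K\ge\log_2 N$ be large. Every $N\times N$ correlation matrix with norm at most $K$ and off-diagonal entries at most $K^{-700}$ is, up to scaling and a small error, the covariance of a degree-$K$ pseudo-distribution on sparse sign vectors.

## 1 Introduction

A curator who publishes statistics about sensitive records has to distort them. Dinur and Nissim [7] showed how large the distortion must be: if an $n$-bit database answers enough subset-sum queries with noise $o(\sqrt n)$, an efficient adversary recovers nearly all of it.

This attack was later improved in two directions. Dwork, McSherry and Talwar [8] showed that $O(n)$ random queries suffice even when a constant fraction of the answers carry unbounded noise. Dwork and Yekhanin [9] replaced the random queries by the $n$ characters of a group. Their Fourier attack is deterministic and has a very short analysis, but it assumes that all answers are accurate. Their second attack does tolerate unbounded noise, using randomness and query coefficients larger than the small noise.

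It is natural to ask for both features at once. One could, for instance, query several mutually unbiased Fourier bases and look for an analysis that survives the loss of a few answers. The same question underlies the search for explicit error-correcting codes over the reals, or Euclidean sections of $\ell_1$. Random subspaces achieve constant rate and constant distortion [13], and matching them explicitly remains open [2, 11, 12].

This paper identifies an obstacle. Arguments built from orthogonality, eigenvalue bounds, low moments and the Cauchy–Schwarz inequality are typically low-degree *sum-of-squares* (SoS) proofs. Such proofs can be found by semidefinite programming, and they drive many algorithms for robust regression [14]. We show that they cannot establish the required inequality for any nearly linear number of Fourier-type queries.

### 1.1 Results and Earlier Work

Let $a_1,\dots,a_m\in[0,1]^n$ be the queries. The property behind reconstruction is that
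$$\sum_{i=1}^m(1-s_i)\,\bigl(a_i\cdot(d-d')\bigr)^2\ \ge\ \kappa m\,\bigl(\|d-d'\|^2-r\bigr)\tag{1}$$
for all databases $d,d'\in\{0,1\}^n$ and all $s\in\{0,1\}^m$ with $\sum_i s_i\le\epsilon m$. Suppose (1) holds, and two databases each fit the curator's answers to within $E$, with at most $\epsilon m/2$ exceptions. Then they differ in at most $r+4E^2/\kappa$ positions.

For the Fourier queries of [9], put $x=d-d'$ and let $x_0$ be its entry at the identity of the group. Parseval's identity gives
$$\sum_i(a_i\cdot x)^2=\frac n4\Bigl(\|x\|^2-x_0^2+\bigl(x_0+\textstyle\sum_jx_j\bigr)^2\Bigr).$$
This is a degree-two proof of (1) with $\kappa=1/4$, $r=1$ and $\epsilon=0$.

For $Cn$ random subsets, with $C$ a large constant, (1) holds with $r=0$ and constant $\kappa,\epsilon>0$. Indeed, the Paley–Zygmund inequality gives $\Pr[(a_i\cdot x)^2\ge\|x\|^2/8]\ge1/12$, and a Chernoff bound handles all $3^n$ vectors $x$.

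Our first result (Theorem 1) converts any incoherent correlation matrix of moderate norm into a pseudo-distribution on sparse vectors. Its degree is polynomial in the inverse coherence.

Our second result (Theorem 2) applies this to incoherent query sets. For such sets, (1) has no proof of degree $n^c$, even with $\kappa=\epsilon=n^{-c}$ and $r=n^{1-\gamma}$. Random subsets are incoherent, so the theorem covers cases in which (1) is true. Corollaries 1 and 2 treat subspaces and restricted isometries.

The closest earlier results concern vectors in the cube $\{\pm1\}^N$.

- Mohanty, Raghavendra and Xu [20] lift incoherent correlation matrices to degree four.
- Kunisky [16] reaches slowly growing degree using sums over forests. His conditions cover random projections of rank $N-o(N)$. For low rank he reaches degree six.
- Ghosh et al. [10] reach polynomial degree for Gaussian subspaces, and conjecture that less random inputs are also hard.

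For sparse vectors and related problems, SoS lower bounds are known on random inputs [5, 21]. There is also average-case evidence that restricted isometry and spread are hard to certify [4, 6, 22]. We know of no earlier polynomial-degree lower bound that holds for every incoherent instance of constant aspect ratio.

Our proof borrows three ideas. Cutting a graph at its leftmost and rightmost minimum separators is due to Barak et al. [1]. Bounding a graph sum by a product of operators follows Mingo and Speicher [19]. The calculus of finite configurations is standard for point processes [15]. The new steps are to work around a Poisson process, where the separator factorization is exact, and to prove a deterministic norm bound that gains a factor for every edge.

The second result has two limitations.

**It Concerns Proofs of (1).** We do not show that an attack fails, and we do not construct an explicit robust attack. Coherent query sets and other encodings of correctness are not covered.

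**The Attribute Is Rare.** Our two pseudo-databases have disjoint supports, each of expected size $n^{1-O(c)}$. This refutes low-degree proofs of (1) that give error $O(E^2)$ or anything close to it. It does not cover the weaker form of (1) with $r=\Omega(n)$.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the operator norm. A *correlation matrix* is a positive semidefinite matrix with unit diagonal. Constants in $O(\cdot)$ are absolute, and no exponent has been optimized.

**Definition 1.** *Fix some polynomial equations and one polynomial inequality $g\ge0$ as axioms. A* degree-$k$ proof *of $f\ge0$ is an identity $f=\sum_tp_t^2+g\sum_tq_t^2$ that holds on all solutions of the equations, where all $p_t,q_t$ have degree at most $k$.*

This is at least as permissive as the usual definition of a degree-$k$ SoS proof.

**Definition 2.** *Let $[N]$ be partitioned into* blocks. *Let $\mathcal Z$ be the set of vectors in $\{0,\pm1\}^N$ with at most one nonzero entry in each block. A* degree-$K$ pseudo-expectation *is a linear functional $\tilde{\mathbb E}$ on real functions on $\mathcal Z$ such that $\tilde{\mathbb E}[1]=1$, and $\tilde{\mathbb E}[p^2]\ge0$ whenever $p$ is a sum of functions that each depend on at most $K$ blocks.*

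**Definition 3.** *Let $\bar a_i$ be the query $a_i$ with its mean subtracted from every entry, and let $\bar A$ have rows $\bar a_i$. The queries are* $(k,\tau)$-incoherent *if $\|\bar A\|^2\le kn$ and they can be partitioned into* groups *of size at most $k$ so that $|\bar a_i\cdot\bar a_l|\le\tau n$ whenever $i$ and $l$ lie in different groups.*

Queries within one group may be arbitrarily correlated.

## 3 Sparse Lifting: $K^{-700}$ Coherence, $K^{-3}$ Density, Degree $K$

This section proves the general theorem.

**Theorem 1.** *Let $K\ge\log_2N$ be an integer larger than a suitable absolute constant, and put $\alpha=K^{-3}$. Let $\Sigma$ be an $N\times N$ correlation matrix with $\|\Sigma\|\le K$ and $|\Sigma_{ij}|\le K^{-700}$ for $i\ne j$. For every partition of $[N]$ into blocks of size at most $K$, there is a degree-$K$ pseudo-expectation such that, for every symmetric matrix $Y$,*
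$$\bigl|\tilde{\mathbb E}[z^TYz]-\alpha\operatorname{tr}(Y\Sigma)\bigr|=O\bigl(\alpha N\|Y\|/K\bigr).\tag{2}$$

We regard the nonzero entries of $z$ as signed particles and prescribe their correlations by sums over graphs. The next subsection proves the two facts about graphs that we need.

### 3.1 Graph Preliminaries

All graphs are finite and simple. A graph is *admissible* for a set of *terminals* if every other vertex has degree at least three and has a *fan*. A fan at $v$ is a pair of paths from $v$ to distinct terminals that share only $v$.

A $U$–$V$ *separator* is a vertex set that meets every path from $U$ to $V$, including paths with a single vertex. By Menger's theorem, the minimum size of a separator equals the maximum number of disjoint $U$–$V$ paths.

A *left graph* $(\lambda,U,S)$ is a graph on a vertex set $L\sqcup S\supseteq U$ with three properties:

- no edge lies inside $S$;
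- every vertex of $L$ is reachable from $U$ within $L$;
- $S$ is the only $U$–$S$ separator of size at most $|S|$.

In particular $|S|\le|U|$. We call the left graph admissible if it is admissible for $U\cup S$.

A *middle graph* $(\mu,S,T)$ is a graph with $|S|=|T|$ disjoint $S$–$T$ paths. We call it admissible if it is admissible for $S\cup T$. A component of $\mu$ is *trivial* if it is an isolated vertex of $S\cap T$, or a single edge from $S\setminus T$ to $T\setminus S$.

**Lemma 1.** *Fix a finite set $X$. Taking unions is a bijection from the objects in (a) to those in (b).*

*(a) A partition $X=L\sqcup M\sqcup R$, an admissible middle graph $(\mu,S,T)$ on $M$, and admissible left graphs $(\lambda,U,S)$ on $L\sqcup S$ and $(\lambda',V,T)$ on $R\sqcup T$.*

*(b) Sets $U,V\subseteq X$ and a graph $G$ on $X$ that is admissible for $U\cup V$.*

*Proof.* We first ignore admissibility. For a $U$–$V$ separator $Z$ of $G$, let $L(Z)$ be the set reachable from $U$ in $G-Z$. A minimum separator is determined by $L(Z)$: it consists of $U\setminus L(Z)$ and the outside neighbors of $L(Z)$.

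*Existence.* Choose a minimum separator $S$ for which $L=L(S)$ is minimal under inclusion. Let $\lambda$ be the graph on $L\cup S$ formed by the edges that meet $L$. Any $U$–$S$ separator $Z$ of $\lambda$ is a $U$–$V$ separator of $G$ with $L(Z)\subseteq L$. Hence $|Z|\le|S|$ forces $Z=S$, and $\lambda$ is a left graph.

We claim that whenever a minimum separator $S$ yields a left graph in this way, no minimum separator $Z$ meets $L$.

Fix $|S|$ disjoint $U$–$V$ paths. Each contains exactly one vertex of $S$ and one of $Z$. It lies in $L$ before its $S$-vertex and outside $L$ afterwards. Let $Z'$ consist of the earlier of the two vertices on each path. Then $Z\cap(L\cup S)\subseteq Z'\subseteq L\cup S$.

Suppose a path in $\lambda$ from $U$ to $s\in S$ avoids $Z'$. Then $Z$ meets the fixed path through $s$ strictly before $s$. Continuing from $s$ along that path reaches $V$ and avoids $Z$, which is impossible. So $Z'$ is a separator of $\lambda$. Therefore $Z'=S$, and the claim follows.

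Choose $T$, $R$ and $\lambda'$ in the same way starting from $V$. By the claim, $T\cap L=S\cap R=\emptyset$. The sets $L$ and $R$ are disjoint and nonadjacent, since otherwise some $U$–$V$ path would avoid $T$. The remaining vertices induce a middle graph $(\mu,S,T)$.

*Uniqueness.* Take any triple as in (a). Menger's theorem gives $|S|$ disjoint paths in each of the three pieces. They concatenate to $|S|$ disjoint $U$–$V$ paths, which we call the *linkage*. Thus $S$ is a minimum separator of the union, and $L=L(S)$.

If $S'$ arises from another decomposition of the same graph, the claim gives $L(S)\subseteq L(S')\subseteq L(S)$. Hence $S=S'$. The same holds for $T$.

*Admissibility.* A vertex outside $U\cup S\cup T\cup V$ has the same degree in $G$ as in its own piece. A fan in $G$ becomes a fan in the piece when we stop both paths at the first terminal of the piece.

Conversely, take a fan in the piece, stopped in this way, and extend its ends along the linkage. In $\lambda$, extend ends in $S\setminus U$ toward $V$, and treat $\lambda'$ symmetrically. In $\mu$, extend ends in $S$ toward $U$ and ends in $T\setminus S$ toward $V$. The extensions are disjoint and lie outside the piece, so we obtain a fan in $G$.

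It remains to see that a vertex $s\in S\setminus(U\cup V)$ imposes no further condition; the case of $T$ is symmetric. Its linkage path is a fan. It has at least two neighbors in $L$. Otherwise we could delete it from $S$, or replace it by its only neighbor in $L$, and obtain another separator of $\lambda$ of size at most $|S|$. Its successor on the linkage is a third neighbor. □

Now let $(\Omega,\nu)$ be a finite measure space with a measure-preserving involution $p\mapsto-p$. Let $W$ be a symmetric kernel with $W(-p,q)=-W(p,q)$, viewed also as an operator on $L^2(\nu)$. Assume that, for some $B\ge1\ge\tau$,
$$\|W\|\le B,\qquad \sup_p\|W(p,\cdot)\|_{L^2(\nu)}\le B,\qquad \sup|W|\le\tau.\tag{3}$$

When the vertices of a graph $G$ are points of $\Omega$, put $W(G)=\prod_{pq\in G}W(p,q)$. Consider a middle graph with $|S|=|T|=j$, and fix orderings of $S$ and $T$. It defines an operator $W_\mu$ on $L^2(\nu^j)$ by
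$$\langle g,W_\mu f\rangle=\int f(S)\,g(T)\,W(\mu),$$
where each vertex is integrated against $\nu$.

**Lemma 2.** *If an admissible middle graph has $e$ edges and no trivial component, then $\|W_\mu\|\le B^e\tau^{e/36}$.*

*Proof.* The operator is a tensor product over components, so assume $\mu$ is connected. Call the vertices outside $S\cup T$ *inner*. If an inner vertex has odd degree, the involution gives $W_\mu=0$. We may therefore assume that all inner degrees are at least four.

*An ordering.* Add adjacent vertices $a$ and $b$, joining $a$ to all of $S$ and $b$ to all of $T$. The fans and the $S$–$T$ paths make the new graph 2-connected.

We use the theorem of Lempel, Even and Cederbaum [17]. A 2-connected graph with an edge $ab$ can be ordered with $a$ first and $b$ last, so that every other vertex has both an earlier and a later neighbor.

Thus, within $\mu$, each vertex outside $S$ has an earlier neighbor and each vertex outside $T$ has a later one. Move the degree-one vertices of $S\setminus T$ to the front. This changes the direction of no edge.

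*A sweep.* We compute $W_\mu f$ by maintaining a function of the *live* vertices. Initially these are the vertices of $S$. Visit the vertices in order, and at $u$ handle all edges to later vertices. Call the later neighbors that are not yet live the *children* of $u$.

- For an edge to a live vertex $v$, multiply by $W(u,v)$. This step has norm at most $\tau$.
- For an edge to a child $v$, multiply by $W(u,v)$ and make $v$ live. This step has norm at most $B$.

If $u\notin T$ we must also integrate $u$ out. We combine this with the last edge handled at $u$.

- If $u$ has a child, handle an edge to a child last. The combined step applies the operator $W$.
- If $u$ has no child, call $u$ a *leaf*. The combined step is the adjoint of creating a child.

In both cases the combined step has norm at most $B$. Every vertex is live at its turn, and at the end the live vertices are exactly those of $T$.

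Call an edge *spare* if it does not create a child. With $h$ spare edges and $\ell$ leaves, we have shown that
$$\|W_\mu\|\le B^e\tau^{h-\ell}.$$

*There are few leaves.* An inner leaf meets at least three spare edges.

The degree-one vertices of $S\setminus T$ are not leaves. They come first, and their neighbors are distinct vertices outside $S$, because they lie on disjoint $S$–$T$ paths. So a leaf in $S$ meets at least two edges. All of them are spare, and at least one leaves $S$.

Let each spare edge pay $1/3$ to each endpoint outside $S$. To an endpoint in $S$, let it pay $5/9$ if the other endpoint is outside $S$, and $4/9$ otherwise. Every edge pays at most $8/9$ and every leaf receives at least $1$. Hence $h-\ell\ge h/9$.

*There are many spare edges.* Let there be $I$ inner vertices, and put $j'=|S\setminus T|=|T\setminus S|$. Then $h=e-I-j'$.

Counting degrees gives $2e\ge4I+2j'$, so $h\ge I$. Connectivity gives $e\ge I+j+j'-1$, so $h\ge j-1$. If $h=0$, then $I=0$ and $j=1$, and $\mu$ is trivial. Hence $h\ge1$, so $j'\le j\le2h$ and $e=h+I+j'\le4h$.

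Together these bounds give $h-\ell\ge e/36$. □

### 3.2 The Construction

*Proof of Theorem 1.* There are four steps. We define a functional on configurations of particles, prove that it is almost positive, transfer it to $\mathcal Z$, and compute its second moments. Throughout, $D=K^3$.

**Step 1: the functional.** Let $\Omega=[N]\times\{\pm1\}\times[0,1]$. Let $\nu$ be $\alpha/2$ times Lebesgue measure on each copy of $[0,1]$. The particle $(i,\sigma,t)$ lies *over* $i$ and has *sign* $\sigma$. The involution flips the sign.

Put $F=(1-1/K)(\Sigma-I)$ and
$$W\bigl((i,\sigma,t),(j,\sigma',t')\bigr)=\sigma\sigma'F_{ij}/\alpha .$$
For $u\in\mathbb R^N$ write $\tilde u(i,\sigma,t)=\sigma u_i$. Then $\|\tilde u\|^2=\alpha\|u\|^2$ and $W\tilde u=\widetilde{Fu}$. The operator $W$ vanishes on the orthogonal complement of these functions. Since $I+F=(1-1/K)\Sigma+I/K$, we get
$$I+W\succeq I/K.\tag{4}$$

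Also $\|F\|\le K$, so $\|W(p,\cdot)\|^2\le K^2/\alpha$. Thus (3) holds with $B=K^3$ and $\tau=K^{-697}$, and Lemma 2 gives
$$\|W_\mu\|\le K^{-15e}.\tag{5}$$

A *configuration* is a finite subset of $\Omega$. We integrate over configurations by
$$\int f(X)\,dX=\sum_{t\ge0}\frac1{t!}\int f(\{p_1,\dots,p_t\})\,d\nu^t .$$
The measure $\nu$ has no atoms, so coinciding points can be ignored. The identity $\binom{s+t}{s}/(s+t)!=1/(s!\,t!)$ gives
$$\int\sum_{X=X_1\sqcup X_2}f(X_1,X_2)\,dX=\iint f(X_1,X_2)\,dX_1\,dX_2.\tag{6}$$

A function $g$ on configurations can be written as $g(X)=\sum_{U\subseteq X}\hat g(U)$, where
$$\hat g(U)=\sum_{U'\subseteq U}(-1)^{|U\setminus U'|}g(U').$$
Products satisfy $\widehat{gg'}(Z)=\sum_{U\cup V=Z}\hat g(U)\hat g'(V)$.

For $|Z|\le2D$ define
$$\rho(Z)=\int\sum_GW(G)\,dX,$$
where $G$ ranges over the graphs on $Z\sqcup X$ that are admissible for $Z$ and have at most $D$ edges. Our functional is
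$$\mathcal E[g]=\int_{|Z|\le2D}\hat g(Z)\,\rho(Z)\,dZ .$$
A fan needs two terminals, so $\rho(Z)=1$ for $|Z|\le1$. In particular $\mathcal E[1]=1$.

Fix $Z$ with $|Z|\le 2D$ and an integer $1\le e\le4D$. An admissible graph with $e$ edges has at most $e$ nonterminal vertices. After numbering these vertices, there are at most $(36D^2)^e$ such graphs.

Delete the isolated terminals and take both $S$ and $T$ to be the remaining terminals. This gives a middle graph with no trivial component. Its operator is multiplication by the integral of $W(G)$ over the nonterminals. By (5), that integral is at most $K^{-15e}$ in absolute value. The bound holds pointwise, because $W$ is constant on finitely many cells of positive measure. Consequently,

$(*)$ *for fixed $Z$, the absolute values of the contributions of all admissible graphs with $e$ edges sum to at most $K^{-2e}$.*

In particular $|\rho|\le2$.

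**Step 2: approximate positivity.** Let $\hat g$ be bounded and vanish on sets of size greater than $D$. We claim that
$$\mathcal E[g^2]\ge-2^{-D}\int\sum_{U\cup V=Z}|\hat g(U)\hat g(V)|\,dZ.\tag{7}$$

By (6), $\mathcal E[g^2]$ is the integral over $X$ of $\sum\hat g(U)\hat g(V)W(G)$. The sum is over the objects of Lemma 1(b) with at most $D$ edges. Define
$$f(S)=\int\sum_{(\lambda,U)}\hat g(U)\,W(\lambda)\,dL,\qquad 
Q=\int\sum_{(\mu,S,T)}f(S)\,f(T)\,W(\mu)\,dM .$$
The first sum is over admissible left graphs on $L\sqcup S$ with at most $D$ edges. The second is over admissible middle graphs on $M$ whose nontrivial components have at most $D$ edges in total. Note that $f(S)=0$ for $|S|>D$.

By Lemma 1 and (6), the expansion of $Q$ contains every term of $\mathcal E[g^2]$ exactly once. Its remaining terms are distinct objects of Lemma 1(b) with between $D+1$ and $4D$ edges. By $(*)$, their total is within the error allowed in (7). So it suffices to prove that $Q\ge0$.

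Fix $k\le D$ and consider the terms with $|S|=|T|=k$. Regard $f$ as a symmetric function on $\Omega^k$. The middle graphs whose components are all trivial contribute
$$Q_k=\sum_{t=0}^k\frac{\langle f,(W^{\otimes t}\otimes I)f\rangle}{t!\,(k-t)!}
=\frac1{k!}\bigl\langle f,(I+W)^{\otimes k}f\bigr\rangle\ \ge0 .$$

Next fix the union $\mu$ of the nontrivial components. Suppose it has $v$ numbered vertices, $e\ge1$ edges and $j$ of the $k$ paths. Summing over the trivial components gives
$$\frac1{v!\,(k-j)!}\bigl\langle f,\bigl(W_\mu\otimes(I+W)^{\otimes(k-j)}\bigr)f\bigr\rangle .$$
By (4), this is at most $(kK)^j\|W_\mu\|\,Q_k$ in absolute value.

We have $j\le v\le2e$. For given $e\le D$, the number of choices of $v$, $\mu$ and its two terminal sets is at most $2e\,(2e^2)^e\,16^e\le(64D^2)^e$. By (5), all these terms together are bounded in absolute value by
$$Q_k\sum_{e\ge1}\bigl(64D^2\,(DK)^2\,K^{-15}\bigr)^e=Q_k\sum_{e\ge1}(64/K)^e\le Q_k .$$
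Hence $Q\ge0$, which proves (7).

**Step 3: from particles to $\mathcal Z$.** Map a configuration to a vector $z\in\mathcal Z$ block by block. If exactly one particle $(i,\sigma,t)$ lies over the block, set $z_i=\sigma$ and set the other entries of the block to zero. Otherwise set the whole block to zero. In this way $\mathcal E$ acts on functions on $\mathcal Z$.

Call $g$ *tame* if $|g(X)|\le2^{|X|}$ and $g$ depends only on the particles over some set of at most $K$ blocks. Then $|\hat g(U)|\le3^{|U|}$. Moreover, $\hat g(U)=0$ unless $U$ lies over those blocks, a region of measure at most $K^2\alpha=1/K$. For tame $g$ and $g'$ it follows that
$$\int_{|Z|=t}\ \sum_{U\cup V=Z}|\hat g(U)\hat g'(V)|\,dZ\le\frac{15^t(2/K)^t}{t!}.\tag{8}$$

Let $p=\sum_tc_tg_t$ with each $g_t$ tame. By (8), setting $\hat p$ to zero on sets of size greater than $D$ changes $\mathcal E[p^2]$ by at most $2^{-D}(\sum|c_t|)^2$. Applying (7) and (8) to the truncated function gives
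$$\mathcal E[p^2]\ge-3\cdot2^{-D}\Bigl(\sum_t|c_t|\Bigr)^2.\tag{9}$$

Let $\mathbb U$ be the uniform expectation on $\mathcal Z$, which is a product over blocks. For each block, choose an orthonormal basis of its functions that includes the constant $1$.

A function $p$ as in Definition 2 is a combination of at most $(2N+1)^K$ orthonormal products of these basis functions. Each product involves at most $K$ blocks and is bounded by $(2K+1)^{K/2}$. By Cauchy–Schwarz and $N\le2^K$, we can therefore write $p$ as above with $(\sum|c_t|)^2\le2^{3K^2}\,\mathbb U[p^2]$.

Put $\beta=2^{-D/2}$. Then (9) gives $\mathcal E[p^2]\ge-\beta\,\mathbb U[p^2]$. Hence
$$\tilde{\mathbb E}=\frac{\mathcal E+\beta\,\mathbb U}{1+\beta}$$
is a degree-$K$ pseudo-expectation.

**Step 4: second moments.** Assume $\|Y\|=1$. Let $y_i$ be the sum of the signs of the particles over $i$.

We have $\rho(\{p,q\})=1+W(p,q)+W'(p,q)$, where $W'$ collects the graphs with a nonterminal vertex. Each of these is a connected nontrivial middle graph with $S=\{p\}$ and $T=\{q\}$. So $\|W'\|\le1/K$, by (5) and the count in Step 2. Since $\int\tilde u\,d\nu=0$,
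$$\mathcal E[(u\cdot y)^2]=\langle\tilde u,(I+W+W')\tilde u\rangle=\alpha\,u^T(I+F)u+O(\alpha\|u\|^2/K).$$
Diagonalizing $Y$ and using $|\operatorname{tr}Y(I-\Sigma)|\le2N$, we obtain
$$\mathcal E[y^TYy]=\alpha\operatorname{tr}(Y\Sigma)+O(\alpha N/K).\tag{10}$$

Now let $g$ be either $z_i^2$ or $(y_i-z_i)^2$. Then $|\hat g(U)|\le5^{|U|}$. Also $\hat g(U)=0$ unless $U$ lies over the block of $i$ and contains a particle over $i$. The $t$-point sets of this kind have measure at most $\alpha(K\alpha)^{t-1}$. For $(y_i-z_i)^2$ only $t\ge2$ contributes. Hence
$$\mathcal E\|z\|^2=O(\alpha N),\qquad \mathcal E\|y-z\|^2=O(\alpha N/K^2).$$
The parallelogram identity and (10) then give $\mathcal E\|y+z\|^2=O(\alpha N)$.

Since $y^TYy-z^TYz=(y-z)^TY(y+z)$, the two quadratic forms
$$\frac K2\|y-z\|^2+\frac1{2K}\|y+z\|^2\pm\bigl(y^TYy-z^TYz\bigr)$$
are positive semidefinite in the $2N$ tame functions $y_i,z_i$. Their traces are at most $2KN$. By (9), $\mathcal E$ of each form is at least $-12KN^22^{-D}\ge-\alpha N/K$. It follows that
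$$\mathcal E[y^TYy]-\mathcal E[z^TYz]=O(\alpha N/K).$$

Passing from $\mathcal E$ to $\tilde{\mathbb E}$ changes the value by only $O(\beta N)$. Together with (10), this proves (2). □

### 3.3 Summary of the First Result

At the level of second moments, SoS proofs of degree $K$ cannot distinguish an incoherent Gaussian vector from a sparse sign vector. The theorem asks only for bounds on the entries and the norm of $\Sigma$, so it applies directly to algebraic constructions.

For example, let $q\equiv1\pmod4$ be prime, and let $A_{ij}=\chi(i-j)$ with $\chi$ the quadratic character modulo $q$. Take $\Sigma=I+A/\sqrt q$, $K=\lfloor q^{1/1400}\rfloor$, and blocks of size between $K/2$ and $K$. Then
$$\tilde{\mathbb E}[z^TAz]=(1-o(1))\sqrt q\;\tilde{\mathbb E}\|z\|^2 .$$
So proofs of degree $K-1$ cannot improve the spectral bound on $z^TAz$ by any constant factor, even for $(2q/K)$-sparse vectors.

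## 4 Fourier-Type Attacks: $n^{-c}$ Fraction of Unbounded Noise, $n^{1+c}$ Queries, Degree $n^c$

We now return to reconstruction. Throughout this section $0<\gamma\le1/3$ is fixed and $c=\gamma/3000$. The dimension is assumed to be sufficiently large in terms of $\gamma$.

**Theorem 2.** *Let $k=n^c$ and $n\le m\le kn$. Let $a_1,\dots,a_m\in[0,1]^n$ be $(k,n^{-\gamma})$-incoherent. Take as axioms that all $d_j,d'_j,s_i$ are Boolean, that $d_jd'_j=0$ for all $j$, and that $\sum_is_i\le m/k$. Then there is no degree-$k$ proof of*
$$\sum_{i=1}^m(1-s_i)\bigl(a_i\cdot(d-d')\bigr)^2\ \ge\ \frac mk\bigl(\|d-d'\|^2-n^{1-\gamma}\bigr).\tag{11}$$

The axioms $d_jd'_j=0$ only help the prover. They say that no individual has the attribute in both databases.

The hypothesis holds with high probability for $Cn$ random subsets, for any constant $C\ge1$. It also holds for the Fourier queries together with the subsets given by up to $n^c-1$ further mutually unbiased Hadamard matrices, such as those from Kerdock codes [3]. In both cases the inner products are $O(\sqrt{n\log n})$, and groups of size one suffice.

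Before giving the proof, we record two further corollaries of Theorem 1. The inequality in the first is the *spread* property used to analyze Euclidean sections [11].

**Corollary 1.** *Let $k=N^c$. Let $P$ be an orthogonal projection on $\mathbb R^N$ with $P_{ii}\ge1/k$ for all $i$ and $|P_{ij}|\le N^{-\gamma}$ for $i\ne j$. From the axioms $v=Pv$, $s_i^2=s_i$ and $\sum_is_i\le N/k$, there is no degree-$k$ proof of*
$$\sum_i(1-s_i)v_i^2\ge\|v\|^2/k .$$

*Proof.* Let $\Delta$ be the diagonal part of $P$. Apply Theorem 1 with $\Sigma=\Delta^{-1/2}P\Delta^{-1/2}$, $K=\lfloor k^4\rfloor$, and blocks of size between $k$ and $3k$. The hypotheses hold because $\|\Sigma\|\le k$ and $|\Sigma_{ij}|\le k^{-2999}$ for $i\ne j$.

Put $w=\Delta^{1/2}z$, $v=Pw$ and $s_i=z_i^2$. Since $\Delta^{1/2}\Sigma\Delta^{1/2}=P$, equation (2) gives
$$\tilde{\mathbb E}\|w-v\|^2=O(\alpha N/k^4),\qquad \tilde{\mathbb E}\|v\|^2\ge\alpha N/(2k).\tag{12}$$

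The equality axioms hold identically on $\mathcal Z$. There are at most $N/k$ blocks, and each has at most one index with $s_i=1$. So $N/k-\sum_is_i$ is a sum of nonnegative functions of single blocks, and hence a sum of squares of such functions. Therefore $\tilde{\mathbb E}$ satisfies every inequality that has a degree-$k$ proof.

On the other hand, $w_i=0$ whenever $s_i=0$. Thus
$$\sum_i(1-s_i)v_i^2=\|w-v\|^2-\sum_is_i^2(w_i-v_i)^2 .$$
By (12), $\tilde{\mathbb E}$ violates the stated inequality. □

Corollary 1 applies, for instance, to the subspace $\{(x,Ox)\}$ for every orthogonal matrix $O$ with polynomially small entries.

**Corollary 2.** *Let $k=N^c$ and $N/k\le M\le N/2$. Let $\Phi$ be an $M\times N$ matrix with $\Phi\Phi^T=(N/M)I$, whose columns are unit vectors with pairwise inner products at most $N^{-\gamma}$ in absolute value. From the axioms $s_i^2=s_i$, $w_i=s_iw_i$ and $\sum_is_i\le N/k$, there is no degree-$k$ proof of $\|\Phi w\|^2\ge\|w\|^2/k$.*

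*Proof.* Use the preceding construction with $P=I-(M/N)\Phi^T\Phi$. We have $\|\Phi w\|^2=(N/M)\|w-v\|^2$ and $\|w\|^2=\|v\|^2+\|w-v\|^2$. By (12), $\tilde{\mathbb E}\|\Phi w\|^2=O(\alpha N/k^3)$, while $\tilde{\mathbb E}\|w\|^2/k\ge\alpha N/(2k^2)$. □

### 4.1 The Two Pseudo-Databases

We start from a Gaussian difference of databases and its vector of answers. After normalization, the coordinates of these two vectors are jointly incoherent. Theorem 1 makes both vectors sparse while approximately preserving the linear relation between them. The curator can then spend its unbounded noise on the few answers that differ substantially.

*Proof of Theorem 2.*

**Pairing the records.** Let $n'=\lfloor n/2\rfloor$. For a permutation $\pi$ of $[n]$, define the $m\times n'$ matrix
$$G_{ij}=\bigl(a_{i,\pi(2j-1)}-a_{i,\pi(2j)}\bigr)/\sqrt n .$$
Replacing $a_i$ by $\bar a_i$ does not change $G$. Hence $\|G\|^2\le2k$. Also $|G_{ij}|\le n^{-1/2}$.

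For a uniformly random $\pi$,
$$\mathbb E\,(GG^T)_{il}=\frac{2n'}{n}\cdot\frac{\bar a_i\cdot\bar a_l}{n-1},$$
and a transposition changes $(GG^T)_{il}$ by at most $4/n$.

We use the concentration inequality for permutations [18]. A function that changes by at most $b$ under each transposition deviates from its mean by more than $t$ with probability at most $2\exp(-\Omega(t^2/(nb^2)))$. Taking $t=n^{-1/3}$ and a union bound, we fix $\pi$ so that $|(GG^T)_{il}|\le3n^{-\gamma}$ whenever $i$ and $l$ lie in different groups.

**The correlation matrix.** Obtain $R$ from $GG^T+k^{-2}I$ by zeroing the entries between different groups. Then $k^{-2}I\preceq R\preceq3kI$. Put $N=n'+m\le2m$ and
$$J=\begin{pmatrix}I&0\\ R^{-1/2}G&k^{-1}R^{-1/2}\end{pmatrix},\qquad \Sigma=JJ^T,\qquad H=\begin{pmatrix}G&-R^{1/2}\end{pmatrix}.$$

The matrix $\Sigma$ equals the identity on the first $n'$ coordinates and on each group. Its entries between different groups are at most $3k^3n^{-\gamma}$ in absolute value. Its remaining off-diagonal entries are at most $k^{3/2}n^{-1/2}$ in absolute value. Also $\|\Sigma\|\le4k^3$ and $\|H\|^2\le5k$.

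Since $HJ=(0\ \ {-k^{-1}}I)$, we have $\operatorname{tr}(H\Sigma H^T)=m/k^2$.

**Lifting.** Make each of the first $n'$ coordinates a block. Merge the groups into *query blocks* of size between $k^2$ and $3k^2$.

Since $n^{-\gamma}=k^{-3000}$, Theorem 1 applies with $K=\lfloor k^4\rfloor$ and $\alpha\ge k^{-12}$. Write $z=(x,u)$ with $x\in\{0,\pm1\}^{n'}$ and $u\in\{0,\pm1\}^m$. By (2),
$$\tilde{\mathbb E}\|Hz\|^2\le2\alpha m/k^2,\qquad \tilde{\mathbb E}\|x\|^2\ge\alpha n/3.\tag{13}$$

**The databases and the discarded answers.** Define
$$d_{\pi(2j-1)}=d'_{\pi(2j)}=\mathbf 1[x_j=1],\qquad d'_{\pi(2j-1)}=d_{\pi(2j)}=\mathbf 1[x_j=-1].$$
If $n$ is odd, set the unpaired record to zero in both databases. Set $s_i=1$ exactly when $u$ has a nonzero entry in the group of $i$.

Each of these variables depends on at most one block, and the equality axioms hold identically on $\mathcal Z$. There are at most $m/k^2$ query blocks, and each has at most $k$ indices with $s_i=1$. So $m/k-\sum_is_i$ is a sum of squares of functions of single blocks. Consequently, $\tilde{\mathbb E}$ satisfies every inequality that has a degree-$k$ proof.

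**The contradiction.** We have $a_i\cdot(d-d')=\sqrt n\,(Gx)_i$ and $\|d-d'\|^2=2\|x\|^2$. If $s_i=0$, then $(R^{1/2}u)_i=0$ and so $(Gx)_i=(Hz)_i$. The left side of (11) therefore equals
$$n\|Hz\|^2-n\sum_i\bigl(s_i(Hz)_i\bigr)^2 .$$
By (13), its pseudo-expectation is at most $2\alpha mn/k^2$. The pseudo-expectation of the right side is at least
$$\frac mk\Bigl(\frac{2\alpha n}3-n^{1-\gamma}\Bigr)\ge\frac{\alpha mn}{2k}.$$
For $k>4$ the second quantity is larger. Hence (11) has no degree-$k$ proof. □

### 4.2 Summary of the Second Result

When every answer is accurate, inequality (1) for the Fourier attack has a proof of degree two. When a polynomially small fraction of the answers may be arbitrary, the required degree exceeds $n^c$ for every incoherent set of between $n$ and $n^{1+c}$ queries, whether explicit or random. An explicit robust attack of this size that is analyzed through (1) must therefore use queries outside Definition 3, or an argument that low-degree sums of squares cannot express. We leave open whether a polynomial degree bound holds for all query sets, and whether it holds for $r=\Omega(n)$.

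## References

1. Barak, B., Hopkins, S., Kelner, J., Kothari, P., Moitra, A., Potechin, A.: A nearly tight sum-of-squares lower bound for the planted clique problem. SIAM J. Comput. 48(2) (2019)
2. Bhattiprolu, V.: Inapproximability of L1→L2 subspace distortion. arXiv:2611.22531 (2026)
3. Calderbank, A., Cameron, P., Kantor, W., Seidel, J.: $\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets. Proc. London Math. Soc. 75 (1997)
4. Chen, H., d'Orsi, T.: On the well-spread property and its relation to linear regression. In: COLT (2022)
5. Diakonikolas, I., Karmalkar, S., Pang, S., Potechin, A.: Sum-of-squares lower bounds for non-Gaussian component analysis. In: FOCS (2024)
6. Ding, Y., Kunisky, D., Wein, A., Bandeira, A.: The average-case time complexity of certifying the restricted isometry property. arXiv:2005.11270 (2020)
7. Dinur, I., Nissim, K.: Revealing information while preserving privacy. In: PODS, pp. 202–210 (2003)
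8. Dwork, C., McSherry, F., Talwar, K.: The price of privacy and the limits of LP decoding. In: STOC, pp. 85–94 (2007)
9. Dwork, C., Yekhanin, S.: New efficient attacks on statistical disclosure control mechanisms. In: CRYPTO, LNCS 5157, pp. 469–480 (2008)
10. Ghosh, M., Jeronimo, F., Jones, C., Potechin, A., Rajendran, G.: Sum-of-squares lower bounds for Sherrington–Kirkpatrick via planted affine planes. In: FOCS (2020)
11. Guruswami, V., Lee, J., Razborov, A.: Almost Euclidean subspaces of $\ell_1^N$ via expander codes. Combinatorica 30 (2010)
12. Indyk, P.: Uncertainty principles, extractors, and explicit embeddings of $\ell_2$ into $\ell_1$. In: STOC (2007)
13. Kashin, B.: Diameters of some finite-dimensional sets and classes of smooth functions. Izv. Akad. Nauk SSSR Ser. Mat. 41 (1977)
14. Klivans, A., Kothari, P., Meka, R.: Efficient algorithms for outlier-robust regression. In: COLT (2018)
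15. Kondratiev, Y., Kuna, T.: Harmonic analysis on configuration space I: general theory. Infin. Dimens. Anal. Quantum Probab. Relat. Top. 5 (2002)
16. Kunisky, D.: Positivity-preserving extensions of sum-of-squares pseudomoments over the hypercube. arXiv:2009.07269 (2020)
17. Lempel, A., Even, S., Cederbaum, I.: An algorithm for planarity testing of graphs. In: Theory of Graphs (Rome, 1966), pp. 215–232 (1967)
18. Maurey, B.: Construction de suites symétriques. C. R. Acad. Sci. Paris 288 (1979)
19. Mingo, J., Speicher, R.: Sharp bounds for sums associated to graphs of matrices. J. Funct. Anal. 262 (2012)
20. Mohanty, S., Raghavendra, P., Xu, J.: Lifting sum-of-squares lower bounds: degree-2 to degree-4. In: STOC (2020)
21. Potechin, A., Rajendran, G.: Machinery for proving sum-of-squares lower bounds on certification problems. arXiv:2011.04253 (2020)
22. Wang, T., Berthet, Q., Plan, Y.: Average-case hardness of RIP certification. arXiv:1605.09646 (2016)
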